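# Limits of an official publicity campaign

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Neirotti's model of opinion formation, perceptron voters learn from their peers and from a social rule $B$, and an official campaign speeds up the motion of $B$ towards the voters. We ask whether a strong enough campaign can always bring everybody into agreement with $B$. We study the averaged learning rules on $\nu$-regular graphs with social strength $\eta$, without assuming that all voters stay in one direction from $B$. For large degree and second eigenvalue $o(\nu)$ there is a threshold at $\nu\eta\approx4$. Below it, a campaign that converts a unanimous society also converts all sufficiently close ones. Above it, there are societies arbitrarily close to unanimity in which every campaign either converts nobody or drives a group into total opposition. For an even number $M\ge4$ of fully connected voters, starting with distinct phases in one direction from $B$, a successful campaign exists if and only if $\eta(M-2)<4$. In large fully connected societies a second threshold, $\nu\eta\approx8$, decides whether all linearly independent configurations are expelled from a neighborhood of consensus. If $\eta(M-15)\ge54$, no campaign succeeds with distinct fully connected voters, in any dimension.

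*Introduction.* This letter concerns what an official campaign can achieve when its resources are unlimited. The setting is the society of adaptive agents of Ref. [1]. Voters classify issues as acceptable or not, and learn from a reference $B$ unless enough of their neighbors support their dissent. The reference drifts towards the voters at a rate $\lambda(t)$, which the campaign raises.

The model was introduced with a fixed reference in [2]. The moving reference was added in [3], where the conservative state was found to be stable for every social strength. Periodic campaigns were studied in [1], and with delayed interactions in [4]. In the phase equations of [1] the motion of $B$ reduces its distance to all voters at the same rate. A large amplitude then always wins, and only its cost is in question.

However, $B$ is a single vector, and once it has reached one voter it can approach the next only by leaving the first behind. We show that this limits the peer pressure that any campaign can overcome. The mechanism combines a median voter effect [5] with cohesive groups, which are known to obstruct contagion [6] and median-based consensus [7]. Factions of perceptrons [8] and polarization caused by advertising [9] have been found under other update rules. To our knowledge, the thresholds below are new.

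We begin with the model. The voters $a=1,\dots,M$ occupy the vertices of a simple undirected $\nu$-regular graph, with neighborhoods $\mathbb N_a$ and adjacency eigenvalues $\nu=\mu_1\ge\mu_2\ge\dots\ge\mu_M$. Every link has strength $\eta$, and as in [1] we take $K\equiv\nu\eta/2>1$. Voters and reference are unit vectors, with opinions $\sigma_a=\operatorname{sgn}(J_a\cdot S)$ and $\sigma_B=\operatorname{sgn}(B\cdot S)$ on an issue $S$. We write

$$J_a=\cos\theta_a\,B+\sin\theta_a\,n_a,\qquad R_a=\cos\theta_a,\qquad 0\le\theta_a\le\pi,$$

where $n_a$ is a unit vector orthogonal to $B$. *Consensus* means that $R_a\to1$ for all $a$.

The learning rules are Eqs. (1) and (2) of [1]. They give $J_a$ an increment proportional to

$$\big(1-\eta\,\#\{c\in\mathbb N_a:\sigma_c=\sigma_a\ne\sigma_B\}\big)\,\sigma_BS,$$

and they move $B$ along the average of the $n_a$. In the limit used there, with many input components and small steps, one follows the mean increments with Gaussian fields. After absorbing constants into $t$ and $\lambda$, these are

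$$\dot J_a=X_a-(X_a\cdot J_a)J_a,\qquad X_a=B+\frac\eta2\sum_{c\in\mathbb N_a}(W_{ac}-B),\tag{1}$$

$$\dot B=\lambda(t)\,\bar n,\qquad \bar n=\frac1M\sum_an_a.\tag{2}$$

Here $W_{ac}=\sqrt{\pi/2}\;\mathbb E[\operatorname{maj}(\sigma_B,\sigma_a,\sigma_c)S]$, where $S$ is a standard Gaussian vector and maj is the majority of three signs. All our theorems concern the averaged equations (1) and (2). Observe that (2) is gradient descent on $M^{-1}\sum_a\theta_a$, so the reference seeks a geometric median of the voters.

We work in the span of the initial vectors. When $J_a=\pm B$ the rule leaves $n_a$ undefined. Following Filippov [10], we then allow any vector in this span that is orthogonal to $B$ and has length at most one. Absolutely continuous solutions exist for all times, and our results hold for every one of them. Derivatives are understood almost everywhere.

A *campaign* is any measurable, locally bounded function $\lambda(t)\ge\lambda_o>0$. This includes the campaigns $\lambda_o[1+Av(\omega t)]$ of [1]. Constants denoted by $C$ do not depend on the campaign.

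Rotating one of $B,J_a,J_c$ by a small angle changes the majority only on a double wedge of that angle, so $W_{ac}$ is Lipschitz. It is symmetric in the three vectors, and it equals the repeated vector when two of them coincide. Three facts follow.

- (i) $|\dot J_a|\le C\theta_a$.
- (ii) Since the graph is regular, the diameter $D=\max_{a,b}|J_a-J_b|$ satisfies $D(t)\le e^{Ct}D(0)$.
- (iii) On the complete graph $|\dot J_a-\dot J_b|\le C|J_a-J_b|$, so distinct voters remain distinct.

Let $\varphi_{ac},\alpha_{ac},\alpha_{ca}$ be the angles of the spherical triangle $BJ_aJ_c$ at $B,J_a,J_c$ respectively. If no two vertices are equal or opposite, then

$$W_{ac}=\frac1\pi\big(\varphi_{ac}B+\alpha_{ac}J_a+\alpha_{ca}J_c\big).\tag{3}$$

This follows by Gaussian integration by parts. The majority jumps by 2 across the hyperplane $B\cdot S=0$ exactly where $\sigma_a\ne\sigma_c$, an event of conditional probability $\varphi_{ac}/\pi$. The other two hyperplanes contribute in the same way. (In the flat limit, $W_{ac}$ is the projection median [11] of three points.)

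We call a society *coplanar* if all its vectors lie in a plane. We then use polar angles $\phi_a,\phi_B$ and signed phases $x_a=\phi_a-\phi_B$. While all vectors lie in an arc shorter than $\pi$, $W_{ac}$ is the middle one of its three arguments, and

$$\dot\phi_a=-\sin x_a+\frac\eta2\sum_{c\in\mathbb N_a}\Big[\sin x_a-\sin\big(x_a-\operatorname{med}(0,x_a,x_c)\big)\Big],\qquad \dot\phi_B=\frac\lambda M\sum_c\operatorname{sgn}x_c,\tag{4}$$

with $\operatorname{sgn}0\in[-1,1]$. For $x_a>0$ the bracket is at most $\sin x_a$. It equals $\sin x_a$ if $x_c\ge x_a$, and it vanishes if $x_c\le0$. If all phases lie in $(0,\pi)$, we recover the phase equation of [1],

$$\dot x_a=(K-1)\sin x_a-\frac\eta2\sum_{c\in\mathbb N_a}\Theta(x_a-x_c)\sin(x_a-x_c)-\lambda(t),\tag{5}$$

where $\Theta$ is the step function. For such societies (5) is therefore exact until the first voter reaches $B$. The smallest phase, like the phase of a unanimous society, obeys

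$$\dot\theta=(K-1)\sin\theta-\lambda(t).\tag{6}$$

We call a campaign *effective from* $\theta_0\in(0,\pi)$ if the solution of (6) starting at $\theta_0$ reaches zero. Every periodic campaign with mean rate above $K-1$ is effective. Our first result shows that, for moderate peer pressure, effectiveness suffices to convert a nearly unanimous society in any dimension.

**Theorem 1.** *Suppose that $\delta\equiv1-\eta(\nu+\mu_2)/4>0$, and let $L=\sum_a\theta_a$. There is $\epsilon>0$, depending only on $K,\delta,\lambda_o$, such that for every campaign*

$$L(0)<\epsilon\quad\Longrightarrow\quad L(t)\le L(0)\,e^{-\delta t/\pi}.$$

*Moreover, a campaign that is effective from $\theta_0$ produces consensus whenever all voters start sufficiently close to one vector at angle $\theta_0$ from $B$.*

*Proof.* Suppose that all phases are at most $\epsilon<\pi/2$. Put $s_a=\sin\theta_a$, $e_a=\cos\theta_a\,n_a-s_aB$ and $m=|\bar n|$. Differentiating $J_a\cdot B$ gives

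$$\dot\theta_a=-s_a+\frac\eta2\sum_{c\in\mathbb N_a}(W_{ac}-B)\cdot e_a-\lambda\,\bar n\cdot n_a.\tag{7}$$

This also holds at almost every time with $\theta_a=0$, because then $\dot B=\dot J_a=0$ and both sides vanish.

We claim that every link satisfies

$$(W_{ac}-B)\cdot(e_a+e_c)\le\min(s_a,s_c)(1+n_a\cdot n_c)+\epsilon^2(s_a+s_c).\tag{8}$$

If either phase is zero, the left side vanishes. Otherwise we may assume by continuity that the triangle is nondegenerate, adding a dimension if necessary. With $\mathcal E=\{\sigma_a=\sigma_c\ne\sigma_B\}$ we have $W_{ac}-B=\sqrt{2\pi}\,\mathbb E[1_{\mathcal E}\,\sigma_aS]$. Hence

$$q\equiv1-W_{ac}\cdot B\le\sqrt{2\pi}\,\mathbb E\big[1_{\sigma_a\ne\sigma_B}|S\cdot B|\big]=1-\cos\theta_a\le\epsilon^2.$$

On $\mathcal E$ we have $s_a\sigma_a\,S\cdot n_a=|S\cdot J_a|+\cos\theta_a|S\cdot B|\ge0$, so $W_{ac}\cdot n_a\ge0$. Therefore

$$(W_{ac}-B)\cdot e_a=qs_a+\cos\theta_a\,W_{ac}\cdot n_a\le\epsilon^2s_a+W_{ac}\cdot n_a,\tag{9}$$

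and likewise for $c$. By (3),

$$W_{ac}\cdot(n_a+n_c)=\frac1\pi(\alpha_{ac}s_a+\alpha_{ca}s_c)(1+n_a\cdot n_c).$$

In a spherical triangle, $\theta_a+\theta_c<\pi$ implies $\alpha_{ac}+\alpha_{ca}<\pi$. Since $x/\sin x$ increases on $(0,\pi)$, the law of sines gives

$$\alpha_{ca}s_c=s_a\sin\alpha_{ac}\,\frac{\alpha_{ca}}{\sin\alpha_{ca}}\le s_a(\pi-\alpha_{ac}).$$

Thus $\alpha_{ac}s_a+\alpha_{ca}s_c\le\pi s_a$. The same bound holds with $s_c$, which proves (8).

To sum (8) we use the usual expander estimate [12]. For $y>0$ let $U_y=\{a:s_a>y\}$ and $u=|U_y|$. The vector $p=\sum_{a\in U_y}n_a$ satisfies both $|p|\le u$ and $|p|\le M-u+Mm$. Multiplying these bounds gives $u^2+|p|^2\le uM(1+m)$. The adjacency matrix is at most $\mu_2I+(\nu-\mu_2)\mathbf 1\mathbf 1^T/M$ as a quadratic form. Applied to the vectors $(1,n_a)$ on $U_y$, extended by zero, this yields

$$2\sum_{\text{links in }U_y}(1+n_a\cdot n_c)\le2\mu_2u+\frac{\nu-\mu_2}M(u^2+|p|^2)\le u\,(\nu+\mu_2+2\nu m).$$

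Integration over $y$ produces the weights $\min(s_a,s_c)$ on the left and replaces $u$ by $\Sigma\equiv\sum_as_a$ on the right. Together with (7), (8) and $\Sigma\le M\epsilon$, we obtain

$$\dot L\le(-\delta+K\epsilon^2+Km)\,\Sigma-\lambda_oMm^2\le\Big(-\delta+K\epsilon^2+\frac{K^2\epsilon}{4\lambda_o}\Big)\Sigma.$$

Choose $\epsilon$ so that the last bracket is at most $-\delta/2$. Since $\Sigma\ge2L/\pi$, the region $L<\epsilon$ is invariant and the decay follows.

For the last statement, let $T$ be the first time at which the solution of (6) is at most $\epsilon/2M$. Until then it stays in a compact subinterval of $(0,\pi)$. On a slightly larger interval, (7) shows that $\theta_1$ satisfies (6) with an error $O(D)$, uniformly on $[0,T]$ for the given campaign. By (ii) and Gronwall's inequality, $L(T)<\epsilon$ if the voters start close enough to the given vector. ∎

The obstruction at higher peer pressure comes from the fact that a campaign loses all effect once $B$ reaches the median voter.

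**Lemma.** *Suppose that at some time, in a coplanar society, no voter is at $-B$ and at most $M/2$ voters lie strictly on each side of $B$. Then, for every campaign and until some voter reaches $-B$, the reference is at rest, the voters at $B$ stay there, and the others stay on their sides.*

*Proof.* Measure angles from the position of $B$ at that time. Let $Z$ be the possibly empty set of voters at $B$, and let $H$ be the largest of $|\phi_B|$ and the $|\phi_a|$ with $a\in Z$. For a short time the other voters stay on their sides.

If a member of $Z$ attains the maximum, (i) gives $\dot H\le2CH$. If only $B$ attains it, say with $\phi_B>0$, then $Z$ and the negative side pull $B$ back. They include at least $M/2$ voters, so $\dot H\le0$. By Gronwall's inequality $H$ remains zero. With $B$ at rest, (i) prevents any other voter from reaching it in finite time, so the argument can be continued. ∎

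**Theorem 2.** *Let $U$ be a nonempty set of at most $M/2$ voters, each with at least $k$ neighbors in $U$, where $\eta k>2$. Start a coplanar society with $x_a=\theta_0\in(0,\pi)$ outside $U$ and $x_a\in(\theta_0,\pi)$ in $U$.*

*(a) If the campaign is not effective from $\theta_0$, all voters stay a positive distance away from $B$.*

*(b) If it is effective, the voters outside $U$ reach $R_a=1$, while $R_a\to-1$ for every $a\in U$.*

*Every $\nu$-regular graph with $\eta\lfloor(\nu-1)/2\rfloor>2$ contains such a set.*

*Proof.* Equation (5) holds until some phase vanishes, because $\dot x_a\le(K-1)\sin x_a$ keeps all phases below $\pi$. The smallest phase is the solution $\theta(t)$ of (6). The differences $y_a=x_a-\theta\ge0$ satisfy $|\dot y_a|\le Cy_a$, since $x_a-x_c\le y_a$. They therefore remain zero outside $U$ and positive in $U$.

If $\theta$ ever falls below $\lambda_o/(K-1)$, it reaches zero in finite time. This proves (a).

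When $\theta$ reaches zero, the Lemma applies. The phases in $U$ still satisfy $\dot x_a\le(K-1)\sin x_a$, so none reaches $\pi$ in finite time and $B$ stays at rest forever. By (4), the smallest phase $y$ in $U$ obeys $\dot y\ge(\eta k/2-1)\sin y$. Hence $y\to\pi$, which proves (b).

Finally, Stiebitz's theorem [13] states that, for integers $s,t\ge0$, a graph of minimum degree at least $s+t+1$ splits into two nonempty induced subgraphs of minimum degrees at least $s$ and $t$. Take $s=t=\lfloor(\nu-1)/2\rfloor$ and let $U$ be the smaller part. ∎

The initial difference between $U$ and the rest may be arbitrarily small, yet an effective campaign leaves this group opposed to $B$ on every issue. Taking all initial phases small shows that consensus is unstable even for $\lambda\equiv\lambda_o$. The stability for all strengths found in [3] therefore does not carry over to (1) and (2).

Theorems 1 and 2 meet exactly when $2k=\nu+\mu_2$. This happens for the hypercube, where $\mu_2=\nu-2$ and a facet has $k=\nu-1$. It also happens for the complete graph of even order, where $\mu_2=-1$ and any half of the population has $k=M/2-1$. For any family of graphs with $\nu\to\infty$ and $\mu_2=o(\nu)$, both bounds tend to $\nu\eta=4$.

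For the complete graph we can also treat voters that start far apart. The next result applies almost surely to the uniformly distributed initial phases of [1].

**Theorem 3.** *Consider a coplanar, fully connected society with $M=2h\ge4$ and initial phases $0<x_1<\dots<x_M<\pi$. Let $\rho=\eta(M-2)/4-1$.*

*(a) If $\rho<0$, every campaign with $\int_0^t(\lambda-K+1)\,dt'\to\infty$ produces consensus.*

*(b) If $\rho\ge0$, no campaign produces consensus, and every campaign satisfies*

$$\liminf_{t\to\infty}\,\min_aR_a\le1-\frac{\rho}{K-1}.$$

*Proof.* (a) Write $c_n=\eta(n-1)/2-1$, so that $c_h=\rho$ and $c_M=K-1$. Let $\ell$ be the length of the smallest interval containing zero and all the phases. While $\ell<\pi$, equation (4) holds and the order of the voters is preserved by (iii). If $n$ phases are positive, each of them satisfies $\dot\phi_a\le c_n\sin x_a$, and a symmetric bound holds on the negative side.

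If one side is empty, then $\dot\ell\le(K-1)\sin\ell$. If the sides hold $n$ and $n'$ voters, both nonzero, then

$$\dot\ell\le c_n\sin x_M+c_{n'}\sin|x_1|.$$

Here $c_n+c_{n'}\le2\rho<0$, and the two sines differ by at most $\pi-\ell$. In both cases $\dot\ell\le C(\pi-\ell)$, so $\ell<\pi$ at all times.

Suppose that $x_h$ stays positive forever. Then $\dot\phi_B\ge2\lambda_o/M$, and by (i) a phase that reaches zero crosses it downwards and never returns. Eventually a fixed number $n=h(1+z)$ of phases are positive, with $0<z\le1$, and the rest are negative. Since $c_n=z(K-1)+(1-z)\rho$, we get

$$\dot x_h\le c_n\sin x_h-z\lambda\le z(K-1-\lambda).$$

This contradicts the hypothesis on $\lambda$. So $x_h$ reaches zero, and by the Lemma $B$ then stops. From that time on, $\dot\theta_a\le\rho\sin\theta_a$ for every voter, which gives consensus.

(b) Suppose that from some time on all phases lie in $(-\beta,\beta)$, where $\beta<\pi/2$. They are distinct by (iii), and we relabel them in increasing order. By (4), the gap $\Delta=x_{h+1}-x_h$ satisfies $\dot\Delta=F(x_{h+1})-F(x_h)$, where

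$$F(x)=(K-1)\sin x-\frac\eta2\sin(x-x_*)-\frac\eta2\sum_{c\ne h,h+1}\sin\big(x-\operatorname{med}(0,x,x_c)\big)$$

and $x_*=\operatorname{med}(0,x_h,x_{h+1})$. For $x\ne0$ inside the gap, $h-1$ terms of the sum vanish, and in the other $h-1$ the median is locally constant. Hence

$$F'(x)\ge(K-1)\cos\beta-\frac{\eta h}2=\rho-(K-1)(1-\cos\beta).$$

If $\cos\beta>1-\rho/(K-1)$, the bounded quantity $\Delta$ grows exponentially, which is impossible. This proves the inequality and excludes consensus for $\rho>0$.

Suppose finally that $\rho=0$ and consensus is reached. By (i) the speeds of the voters tend to zero, while $B$ moves at speed at least $2\lambda_o/M$ towards any side holding more than $h$ voters. The Lemma therefore applies from some late time on. One side then holds exactly $h$ voters, and the nearest of them obeys $\dot\theta=\rho\sin\theta=0$. This is a contradiction. ∎

On the bistability line of [1] we have $\nu\eta=2+2\lambda_o\kappa_o$, with $\kappa_o\approx1.123$. For a periodic waveform with mean $\bar v$, the condition in (a) reads $A\bar v>\kappa_o-1$. For large $M$, the limit $\nu\eta=4$ corresponds to $\lambda_o\approx0.89$. Beyond it no amplitude, frequency or waveform converts the societies of Theorem 3.

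Theorems 2 and 3 concern coplanar societies. We now turn to voters that dissent in many directions, where a second threshold appears.

**Theorem 4.** *Suppose that $\eta(\nu+\mu_M-4)\ge8$. There is $\epsilon>0$, independent of the campaign, such that every solution with initially linearly independent $B,J_1,\dots,J_M$ has $\max_a\theta_a>\epsilon$ at some time.*

*On the complete graph the hypothesis reads $\eta(M-6)\ge8$. If instead $\eta(M-1)<8$, there are linearly independent states arbitrarily close to consensus from which all phases decrease to zero under every campaign.*

*Proof.* Suppose that all phases stay at most $\epsilon$. Let $\Pi$ be the orthogonal projection along the fixed vector $B(0)-M^{-1}\sum_aJ_a(0)$. Its range has dimension $M$, and the vectors $\Pi J_a$ initially form a basis of it. Let $V\le1$ be the volume that they span. While $V>0$, write $\Pi B=\sum_aw_a\Pi J_a$, so that $w_a(0)=1/M$. We will show that $V$ grows exponentially.

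By (1) and (3), $\dot J_a=b_aB+\sum_cQ_{ac}J_c$, where $Q_{ac}=\eta\alpha_{ca}/2\pi$ for $c\in\mathbb N_a$,

$$b_a=1-\frac\eta{2\pi}\sum_{c\in\mathbb N_a}(\pi-\varphi_{ac}),\qquad Q_{aa}=-b_a\cos\theta_a-\sum_{c\in\mathbb N_a}Q_{ac}\,J_a\cdot J_c,$$

and the other entries vanish. All these coefficients are bounded. If $J_a=B$, this representation remains valid when we define $\varphi_{ac}$ using an arbitrary unit vector $n_a\perp B$ and set $\alpha_{ca}=0$, $\alpha_{ac}=\pi-\varphi_{ac}$.

When no phase vanishes, (2) gives

$$\dot w_c=\gamma_c-w_c\sum_a\gamma_a\cos\theta_a-\sum_aw_a(Q_{ac}+b_aw_c),\qquad\gamma_c=\frac\lambda{M\sin\theta_c}\ge\frac{\lambda_o}{M\epsilon}.$$

For small $\epsilon$, the simplex $\{w\ge0,\ \sum_aw_a\le1+1/K\}$ is invariant. Indeed, no phase vanishes when $w$ is outside it, because $B=J_a$ makes $w$ a coordinate vector. Near the simplex the last sum is bounded. Hence $w_c<0$ forces $\dot w_c\ge\gamma_c-C>0$, and $\sum_aw_a>1+1/K$ forces

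$$\sum_a\dot w_a\le\big[1-(1+1/K)\cos\epsilon\big]\sum_a\gamma_a+C<0.$$

Liouville's formula now gives $d\ln V/dt=\sum_aQ_{aa}+\sum_ab_aw_a$. Since $b_a\ge1-K$, the second sum is at least $-K+1/K$. The angles of each triangle add up to $\pi+O(\epsilon^2)$, so

$$\sum_aQ_{aa}=-M+\frac\eta2\sum_{\text{links}}\Big(1-\frac{\varphi_{ac}}\pi\Big)+O(\epsilon^2).$$

As in the rounding argument of Goemans and Williamson [14], the sum over links is the expected number of links left uncut when a random hyperplane divides the $n_a$. Any division $\tau\in\{\pm1\}^M$ leaves

$$\sum_{\text{links}}\frac{1+\tau_a\tau_c}2\ge\frac M4(\nu+\mu_M)$$

links uncut. The hypothesis thus gives $\sum_aQ_{aa}\ge\eta M/2-O(\epsilon^2)$. Since $\eta M/2>K$, we conclude that $d\ln V/dt\ge1/(2K)$ for small $\epsilon$. So $V$ never vanishes and eventually exceeds one, a contradiction.

For the last statement we have $K<4$. Start with a small common phase $\theta$ and orthonormal $n_a$. The equations are locally Lipschitz while $0<\theta<\pi$, so the permutation symmetry persists, and (iii) keeps $\theta$ positive. Let $z$ be the common value of $n_a\cdot n_c$. Then $\bar n\cdot n_a=(1+\nu z)/M=|\bar n|^2$ and $|J_a-J_c|^2=2(1-z)\sin^2\theta$. Whenever $z\ge0$ and $\theta$ is small, (i), (iii) and (7) give

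$$\frac d{dt}\ln(1-z)\ge\frac{2\lambda_o}M\cot\theta-C>0.$$

Hence $z\le0$ for as long as $\theta$ stays small. The base angles of each triangle are then at most $\pi/4+O(\theta^2)$. By (3), (7) and (9), $\dot\theta\le[K/4-1+O(\theta^2)]\sin\theta$, so $\theta$ decreases to zero. ∎

Theorem 4 is local: it does not exclude a return to consensus after the vectors have become dependent. At the price of a larger constant, our last result excludes consensus altogether.

**Theorem 5.** *On the complete graph with $\eta(M-15)\ge54$, no campaign produces consensus from any state with distinct voters, in any dimension.*

*Proof.* Let $r_{ab}=|J_a-J_b|$, which is positive by (iii). Equation (1) gives

$$\frac d{dt}\ln r_{ab}=\frac{(J_a-J_b)\cdot(X_a-X_b)}{r_{ab}^2}-\frac{J_a\cdot X_a+J_b\cdot X_b}2.\tag{10}$$

Let $N_{ab}$ count the voters $c\ne a,b$ with $\sigma_c\ne\sigma_B$. By the definition of $W$,

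$$(J_a-J_b)\cdot(X_a-X_b)=\eta\sqrt{\pi/2}\;\mathbb E\Big[1_{\sigma_a\ne\sigma_b}\,N_{ab}\,\big(|S\cdot J_a|+|S\cdot J_b|\big)\Big].$$

Suppose that all phases are at most a small $\epsilon$. The last fraction in (10) is then $1+O(\epsilon)$. Write $S=s_0B+\xi$ with $\xi\perp B$, and put $y_a=\tan\theta_a\,n_a$, so that $S\cdot J_a=\cos\theta_a(s_0+y_a\cdot\xi)$. Since $J_a$ is the projection of $B+y_a$ onto the unit ball, $|y_a-y_b|\ge r_{ab}$.

Rank the voters by $y_c\cdot\xi$; almost surely there are no ties. Let $d_{ab}(\xi)$ be the smaller of the numbers of voters ranked above both $a$ and $b$, and below both. When $\sigma_a\ne\sigma_b$ these two groups hold opposite opinions, so $N_{ab}\ge d_{ab}$.

Given $\xi$, the event $\sigma_a\ne\sigma_b$ is an interval of values of $s_0$ of length $|(y_a-y_b)\cdot\xi|$. On it we have $|s_0|\le|\xi|\tan\epsilon$ and $|S\cdot J_a|+|S\cdot J_b|\ge|(y_a-y_b)\cdot\xi|\cos\epsilon$. Integrating over $s_0$ yields

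$$\frac d{dt}\ln r_{ab}\ge\frac\eta2\,\mathbb E\big[d_{ab}\,g_{ab}^2\big]-1-O(\epsilon),\qquad g_{ab}=\frac{(y_a-y_b)\cdot\xi}{|y_a-y_b|}.$$

Now choose the pair $\{a,b\}$ uniformly and independently of $\xi$. Then $g=g_{ab}$ is a standard normal variable, and for $1\le j\le\nu/2$ the count $d=d_{ab}$ satisfies

$$\mathbb P(d\ge j)=\binom{M-2j}2\Big/\binom M2\ge(1-2j/\nu)^2.$$

The density of $|g|$ is at most $\sqrt{2/\pi}$, so $\mathbb E[g^21_E]\ge\frac\pi6\mathbb P(E)^3$ for every event $E$. Therefore

$$\mathbb E[d\,g^2]\ge\frac\pi6\sum_{1\le j\le\nu/2}(1-2j/\nu)^6\ge\frac\pi6\Big(\frac\nu{14}-1\Big).$$

The average of $\ln r_{ab}$ over all pairs thus increases at rate at least $\pi\eta(M-15)/168-1-O(\epsilon)$. This is positive for small $\epsilon$, because $54\pi>168$. Since $r_{ab}\le2$, the phases cannot remain below $\epsilon$ from any time on. ∎

This proof never uses (2), so the conclusion holds however the government moves the reference.

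We have studied the averaged learning rules of [1] while keeping track of the direction in which each voter dissents. For large fully connected societies there are three regimes near consensus, up to corrections of order $1/M$ in the thresholds. For $\nu\eta<4$, all nearby states converge to it. For $4<\nu\eta<8$, coplanar states with two opposed halves are expelled, while states with equal phases and mutually orthogonal directions converge. For $\nu\eta>8$, every linearly independent state is expelled as well. We have not determined the fate of a typical state in the middle regime, and we do not claim that the constant 54 is optimal.

To summarize, amplitude and frequency govern whether the reference reaches the voters. Whether all of them then agree with it depends on the peer pressure, the graph and the directions of dissent, and in the regimes of Theorems 2, 3(b) and 5 no increase in spending produces consensus.
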